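# Mixed Constraints of Lavrentiev Type as Limits of Elliptic Boundary Control Problems with Pure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear elliptic control problem with a pointwise upper state bound is considered in dimension $N\ge2$. The control acts on increasingly fine sets, such as boundary patches or the boundaries of small holes. We assume that the control measures converge weakly\* to a measure with at most surface growth and that the states of the constant control stay bounded. If the domain varies, uniform estimates and convergence of the Green functions are also assumed. Then a subsequence of the problems converges to a problem with additional mixed constraints of Lavrentiev type, which contain one virtual control. A necessary and sufficient condition is given for these constraints to reduce to a single Lavrentiev constraint. For periodic smooth holes of critical size and $N\ge3$, this happens if and only if the holes are balls. If, moreover, the state bound is a positive constant, the limit is exactly the Lavrentiev regularized distributed control problem, and the measure-valued multipliers converge to its $L^2$-multiplier.

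**Keywords.** Optimal boundary control, pointwise state constraints, Lavrentiev type regularization, virtual control, homogenization, perforated domains

**Mathematics Subject Classification (2020).** 49J20, 49J45, 49K20, 35B27

## 1. Introduction

Pointwise state constraints make elliptic control problems hard to treat, because their Lagrange multipliers are in general measures, see Casas [5]. The usual remedy is to change the constraint. Ito and Kunisch [14] penalize it. Meyer, Rösch and Tröltzsch [18] replace $y\le\psi$ by the Lavrentiev constraint $\lambda u+y\le\psi$. For boundary control, Tröltzsch and Yousept [23, 24] express the control through a distributed source and then use a mixed constraint, while Krumbiegel and Rösch [16] add a virtual control. In [24], convergence for $\lambda\to0$ is proved in every dimension. In all these works, the new terms are numerical devices that vanish in the limit.

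Here we study the opposite passage. We show that mixed constraints, virtual controls and the change from boundary to distributed control arise by themselves as limits of *unregularized* problems, when the set carrying the control becomes fine.

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$. Let $\Omega_n$ be either $\Omega$ or $\Omega$ with some holes removed, and let $\sigma_n$ be a non-negative measure on $\overline\Omega_n$. Our model problem is

$$\text{minimize }\ \frac12\int_{\Omega_n}(y-y_d)^2\,dx+\frac\kappa2\int u^2\,d\sigma_n \tag{$P_n$}$$

over $u\in L^2(\sigma_n)$, subject to

$$a_n(y,\varphi):=\int_{\Omega_n}\nabla y\cdot\nabla\varphi\,dx+\int_\Gamma y\varphi\,dS=\int u\varphi\,d\sigma_n\qquad\forall\varphi\in H^1(\Omega_n) \tag{1}$$

and to the pure state constraint

$$y\le\psi\quad\text{a.e. in }\Omega_n. \tag{2}$$

If $\Omega_n=\Omega$ and $\sigma_n$ is the surface measure of $\Gamma$, this is the problem of [24]. Weighted surface measures on parts of $\Gamma$, or on the boundaries of the holes, describe boundary control by many small actuators. Suppose that $\sigma_n$ converges weakly\* to $\sigma$. One might expect that the limit problem is obtained by writing $\sigma$ for $\sigma_n$. Because of (2), this is false in general.

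Our results hold under Assumption 2.1, which requires no periodicity and no restriction on $N\ge2$. The main result, Theorem 4.1, gives the general form of the limit. Along a subsequence, there are countably many non-negative functions $\lambda_t,\vartheta_t$, $t\in T$, independent of $y_d,\psi,\kappa$, such that $(P_n)$ converges to

$$\text{minimize }\ \frac12\int_\Omega(y-y_d)^2\,dx+\frac\kappa2\int(u^2+v^2)\,d\sigma \tag{$P_\infty$}$$

over $u,v\in L^2(\sigma)$. Here $y$ solves (1) with $\Omega,\sigma$ in place of $\Omega_n,\sigma_n$, and the constraints are

$$y\le\psi\ \text{ a.e. in }\Omega,\qquad \lambda_tu-\vartheta_tv+y\le\psi\quad\sigma\text{-a.e., for all }t\in T. \tag{3}$$

The virtual control $v$ does not enter the state equation. It is the amplitude of the microscopic oscillations of the control.

Theorem 5.1 characterizes the sequences for which the mixed constraints reduce to $\lambda u+y\le\psi$. For periodic smooth holes of critical size in dimension $N\ge3$, this occurs exactly for balls (Theorem 6.1). In that case $1/\lambda$ is the "strange term" of Cioranescu and Murat [8], which now appears in the constraint instead of the equation.

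The general form of limits of varying obstacles was found by Dal Maso and Longo [10] and by Attouch and Picard [2]. We refer to [11] for the biharmonic operator and to [3] for constraints on many small regions in elasticity. In our problem the obstacle is fixed and the control operator varies. Weakly converging input operators were studied by Buttazzo and Freddi [4]. Control problems in perforated domains are treated in [7, 12, 15], and the passage from controls on small holes to a distributed control already occurs in [7]. A linear relation between the strength of a small source and the local excess of the state is familiar from well models [20]. To our knowledge, neither the limit constraints (3) nor the characterization of the Lavrentiev case has been obtained before. Our proof adapts the method of oscillating test functions, cf. [8], to pairs consisting of a control and a multiplier.

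Section 2 contains the assumptions. The coefficients in (3) are constructed in Section 3, and convergence is proved in Section 4. Sections 5 and 6 deal with the Lavrentiev case and with small holes. Lagrange multipliers are discussed last.

## 2. Problem formulation

The *data* are $y_d\in L^2(\Omega)$, $\psi\in\mathcal C(\overline\Omega)$ and $\kappa>0$. Weak\* convergence in $\mathcal C(\overline\Omega)^*$ is denoted by $\rightharpoonup$. Constants $C$ do not depend on $n$. For a kernel $K$ and a measure $\rho$, we write $K\rho(x)=\int K(x,\xi)\,d\rho(\xi)$. We fix $\alpha>0$ with $N-2\le\alpha<N-1$ and put $\beta=N-1-\alpha$.

Let $G$ be the Green function of $-\Delta$ in $\Omega$ with the condition $\partial_\nu y+y=0$. We use the following known facts, see [1, 6, 19]. The function $G$ is symmetric. Off the diagonal of $\overline\Omega\times\overline\Omega$, it is continuous and satisfies $0<G(x,\xi)\le C|x-\xi|^{-\alpha}$. The associated heat semigroup $(H_\tau)$ is positive, maps $L^2(\Omega)$ continuously into $\mathcal C(\overline\Omega)$, and is strongly continuous on $\mathcal C(\overline\Omega)$. Since $G$ is the time integral of the heat kernel, $H_\tau G\rho\le G\rho$ for $\rho\ge0$.

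A measure $\rho\ge0$ is said to have *surface growth* if

$$\rho(B_r(x))\le C_\rho\, r^{N-1}\qquad\forall x\in\mathbb R^N,\ r>0. \tag{4}$$

For such a measure on the closure of a Lipschitz domain, $H^1$-functions have traces in $L^2(\rho)$, see [17]. The trace commutes with truncation. Approximating $\psi$ from above by smooth functions, we see that $y\le\psi$ a.e. implies $y\le\psi$ $\rho$-a.e.

**Assumption 2.1.**

(A1) The $\Omega_n\subset\Omega$ are Lipschitz domains, the sets $\Omega\setminus\Omega_n$ are compact, and $|\Omega\setminus\Omega_n|\to0$. The Green functions $G_n$ of the forms $a_n$ satisfy $G_n(x,\xi)\le C|x-\xi|^{-\alpha}$. For each $\delta>0$, $G_n-G\to0$ uniformly for $x,\xi\in\overline\Omega_n$ with $|x-\xi|\ge\delta$.

(A2) We have $\sigma_n\rightharpoonup\sigma\ne0$. The measures $\sigma_n$ and $\sigma$ have surface growth, where the constants in (4) may depend on $n$.

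(A3) There is a constant $\Lambda$ with $G_n\sigma_n\le\Lambda$ on $\overline\Omega_n$ for all $n$.

Condition (A1) is automatic if $\Omega_n=\Omega$. Condition (A3) bounds the states of the control $u\equiv1$. Assumption 2.1 is in force up to the end of Section 5.

The solution of (1) is $y=G_n(u\sigma_n)$. This identity holds almost everywhere with respect to
$$\tau_n:=dx|_{\Omega_n}+\sigma_n,$$
and so does (2) for every feasible control. By (A3) and Schur's test, $G_n$ has norm at most $\Lambda$ on $L^2(\sigma_n)$. Equivalently,

$$\|\varphi\|_{L^2(\sigma_n)}^2\le\Lambda\,a_n(\varphi,\varphi)\qquad\forall\varphi\in H^1(\Omega_n). \tag{5}$$

We first separate the microscopic part of the state from the macroscopic one.

**Lemma 2.1.** *There are numbers $\delta_n\to0$ such that $\sigma_n(B_r(x))\le Cr^{N-1}$ for all $x$ and all $r\ge\delta_n$.*

*Proof.* Fix $\delta>0$. There is a finite family of closed balls such that every ball meeting $\overline\Omega$, of radius $r\in[\delta,\operatorname{diam}\Omega]$, lies in a member of radius at most $4r$. For each member $B$, we have $\limsup\sigma_n(B)\le\sigma(B)$. Hence the estimate holds for $r\ge\delta$ and $n\ge n(\delta)$, with $C$ independent of $\delta$. It remains to let $\delta_n$ tend to zero slowly enough. □

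We call a sequence of signed measures $\rho_n$ on $\overline\Omega_n$ *diffuse* if $|\rho_n|(B_r(x))\le Cr^{N-1}$ for all $x$ and all $r\ge\delta_n$. We split
$$G_n=K_n+R_n,\qquad K_n(x,\xi):=G_n(x,\xi)\mathbf 1_{\{|x-\xi|<\delta_n\}}.$$
If $\varphi\in\mathcal C(\overline\Omega)$ has modulus of continuity $\omega_\varphi$, then

$$|K_n(\varphi\rho)-\varphi K_n\rho|\le\omega_\varphi(\delta_n)\,K_n|\rho|. \tag{6}$$

**Lemma 2.2.** *Let $\rho_n$ be diffuse. Then*

$$\int_{\delta_n\le|x-\xi|\le\delta}G_n(x,\xi)\,d|\rho_n|(\xi)\le C\delta^\beta. \tag{7}$$

*If $\rho_n\rightharpoonup\rho$, then $G\rho$ is continuous and $R_n\rho_n-G\rho\to0$ uniformly on $\overline\Omega_n$.*

*Proof.* Summation over dyadic annuli gives (7). The measure $|\rho|$ has surface growth, so the same bound holds for $G$ and $\rho$ on $\{|x-\xi|\le\delta\}$. Let $0\le\chi_\delta\le1$ be a continuous function of $|x-\xi|$ that vanishes below $\delta/2$ and equals one above $\delta$. The kernel $\chi_\delta G$ is continuous, and (A1) yields $(\chi_\delta G_n)\rho_n-(\chi_\delta G)\rho\to0$ uniformly. The remaining parts are at most $C\delta^\beta$. □

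In particular, the *overshoot*

$$\pi_n:=G_n\sigma_n-G\sigma \tag{8}$$

differs from $K_n\sigma_n$ by a uniform null sequence. Moreover, there is $c_0>0$ with $G\sigma\ge c_0$ and $G_n\sigma_n\ge c_0$ for large $n$. We consider only such $n$. A sufficiently negative constant is then feasible for all $(P_n)$. Hence $(P_n)$ has a unique solution $\bar u_n$ with state $\bar y_n$, and $\|\bar u_n\|_{L^2(\sigma_n)}$ is bounded. States are extended by zero to $\Omega$.

**Lemma 2.3.** *Let $\|u_n\|_{L^2(\sigma_n)}\le C$, and let $u_n\sigma_n$ converge weakly\*. Then the limit is $u\sigma$ with $u\in L^2(\sigma)$, and $G_n(u_n\sigma_n)\to G(u\sigma)$ in $L^2(\Omega)$.*

*Proof.* The first claim follows from $|\int\varphi u_n\,d\sigma_n|\le C\|\varphi\|_{L^2(\sigma_n)}$. The parts of the states belonging to $\chi_\delta G_n$ converge uniformly. For $k=(1-\chi_\delta)G_n$, the Cauchy–Schwarz inequality gives $|k(u_n\sigma_n)|^2\le\Lambda\,k(u_n^2\sigma_n)$. The Lebesgue integral of the right-hand side is at most $C\delta^{N-\alpha}$. The same estimate holds for the limit. □

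We shall use a notation for local averages. If $f_n$ is bounded in $L^1(\sigma_n)$ and $f_n\sigma_n$ converges weakly\*, then $\langle f\rangle$ denotes the $\sigma$-density of the absolutely continuous part of the limit. Within proofs, we pass to subsequences so that the required limits exist. The operation $\langle\cdot\rangle$ is linear and positive, and $\langle1\rangle=1$.

For sequences bounded in $L^2(\sigma_n)$, put $\operatorname{sd}f=(\langle f^2\rangle-\langle f\rangle^2)^{1/2}$. Since $\langle(c_1+c_2f+c_3g)^2\rangle\ge0$ for all rational $c_i$,

$$|\langle fg\rangle-\langle f\rangle\langle g\rangle|\le\operatorname{sd}f\,\operatorname{sd}g\qquad\sigma\text{-a.e.} \tag{9}$$

Furthermore, (6) and the symmetry of $K_n$ give

$$\langle f_n\,K_n(g_n\sigma_n)\rangle=\langle g_n\,K_n(f_n\sigma_n)\rangle. \tag{10}$$

## 3. Correctors and the limit problem

Let $T$ be the set of positive rational numbers. For $t\in T$, the corrector $w_n^t$ is defined as the solution of

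$$\text{minimize }\ \tfrac12\|1-w\|^2_{L^2(\sigma_n)}\quad\text{subject to }\ K_n(w\sigma_n)\le t\quad\tau_n\text{-a.e.} \tag{11}$$

By Schur's test, $K_n$ is bounded from $L^2(\sigma_n)$ to $L^2(\tau_n)$, so (11) is uniquely solvable.

To obtain an approximate multiplier, we replace the constraint by the penalty $\frac1{2\varepsilon}\|(K_n(w\sigma_n)-t)^+\|^2_{L^2(\tau_n)}$. The penalized solution $\tilde w$ satisfies

$$\tilde w=1-K_n\mu,\qquad\mu:=\varepsilon^{-1}\big(K_n(\tilde w\sigma_n)-t\big)^+\tau_n. \tag{12}$$

Its penalized cost does not exceed the cost of $w_n^t$. Therefore, as $\varepsilon\to0$, weak limits of $\tilde w$ are feasible and optimal, $\tilde w\to w_n^t$ strongly, and the penalty tends to zero. In particular, $w_n^t\le1$. We fix $\varepsilon=\varepsilon(n,t)$ so small that the corresponding pair $\tilde w_n^t,\mu_n^t$ satisfies

$$\|\tilde w_n^t-w_n^t\|^2_{L^2(\sigma_n)}+\int\big|K_n(\tilde w_n^t\sigma_n)-t\big|\,d\mu_n^t\le\delta_n^{N-1}. \tag{13}$$

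**Lemma 3.1.** *For each $t\in T$, the sequences $\mu_n^t$ and $(w_n^t)^2\sigma_n$ are diffuse. Along a subsequence independent of $t$,*
$$w_n^t\sigma_n\rightharpoonup U_t\sigma,\qquad(w_n^t)^2\sigma_n\rightharpoonup W_t\sigma,\qquad\mu_n^t\rightharpoonup m_t\sigma$$
*with bounded functions $U_t,W_t,m_t$. These satisfy*

$$t\,m_t=U_t-W_t,\qquad U_t^2\le W_t\le1,\qquad 0\le1-U_t\le\Lambda m_t. \tag{14}$$

*Proof.* We drop the indices of $w,\tilde w,\mu$. Let $r\ge\delta_n$ and $\varphi(x)=e^{-|x-x_0|/r}$. Then $K_n(\varphi\mu)$ lies between $e^{-1}\varphi K_n\mu$ and $e\,\varphi K_n\mu$. Moreover, $K_n\mu=1-\tilde w\ge0$, and $K_n(\tilde w\sigma_n)\ge t$ holds $\mu$-a.e. Thus
$$t\int\varphi\,d\mu\le\int\tilde w\,K_n(\varphi\mu)\,d\sigma_n\le\frac e4\int\varphi\,d\sigma_n-\frac1e\int_{\{\tilde w<0\}}\varphi\tilde w^2\,d\sigma_n.$$
By Lemma 2.1, $\int\varphi\,d\sigma_n\le Cr^{N-1}$. Together with $\tilde w\le1$ and (13), this proves the first assertion. A diagonal argument gives weak\* limits for all $t\in T$.

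Now let $\varphi\ge0$ be any continuous function. From (6), (12) and (13),
$$t\int\varphi\,d\mu=\int\tilde w\,K_n(\varphi\mu)\,d\sigma_n+o(1)=\int\varphi\,(w-w^2)\,d\sigma_n+o(1).$$
Since $w-\frac12w^2\le\frac12$, the limit of $t\mu+\frac12w^2\sigma_n$ is at most $\frac12\sigma$. Hence all three limits have bounded densities, and the first two relations in (14) follow. The third follows from
$$0\le\int\varphi(1-\tilde w)\,d\sigma_n=\int K_n(\varphi\sigma_n)\,d\mu\le\Lambda\int\varphi\,d\mu+o(1).\qquad\square$$

We keep this subsequence up to the end of Section 4. Put $V_t=(W_t-U_t^2)^{1/2}$, and define the coefficients in (3) by

$$\lambda_t:=\frac{1-U_t}{m_t}\in[0,\Lambda],\qquad\vartheta_t:=\frac{V_t}{m_t}\qquad\text{where }m_t>0. \tag{15}$$

Where $m_t=0$, we have $U_t=1$ and $V_t=0$, and we set $\lambda_t=\vartheta_t=0$.

The feasible set of $(P_\infty)$ is closed, convex and non-empty. Hence there is a unique solution $(\bar u,\bar v)$ with state $\bar y$. Replacing $v$ by $v^+$ preserves feasibility, so only $v\ge0$ needs to be considered.

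The mixed constraints are described by the planar sets
$$\mathcal D(x):=\{(u,v)\in\mathbb R\times[0,\infty):\ (1-U_t(x))u-V_t(x)v\le m_t(x)\ \ \forall t\in T\}.$$
Where the slack $s=\psi-y$ is positive, they say that $(u,v)\in s\,\mathcal D$. Put $Z_t=(U_t,V_t)/t$. Let $\mathcal D_0(x)$ be the smallest closed convex set that contains the origin and all $Z_t(x)$, and is stable under decreasing $u$ and increasing $v$.

The next lemma shows that the correctors suffice to produce every point allowed by (3).

**Lemma 3.2.** *For $\sigma$-almost all $x$, we have $\mathcal D(x)\subset\mathcal D_0(x)$.*

*Proof.* Let $(u,v)\in\mathcal D$. By (14), $(1-U_t)U_t-V_t^2=tm_t$. Therefore

$$\big((1/t,0)-Z_t\big)\cdot\big((u,v)-Z_t\big)=t^{-1}\big((1-U_t)u-V_tv-m_t\big)\le0. \tag{16}$$

Consequently, $|(q,0)-(u,v)|\ge\operatorname{dist}((q,0),\mathcal D_0)$ for $q=1/t$. By continuity this holds for all $q>0$, and it is trivial for $q\le0$.

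The function $g(u')=\inf\{u'^2+v'^2:(u',v')\in\mathcal D_0\}$ is proper, convex and lower semicontinuous. Squaring the last inequality gives
$$u^2+v^2\ge2qu-g^*(2q)\qquad\forall q\in\mathbb R.$$
Thus $u^2+v^2\ge g^{**}(u)=g(u)$. Hence $(u,v')\in\mathcal D_0$ for some $v'\in[0,v]$, and so $(u,v)\in\mathcal D_0$. □

Conversely, the measures $\mu_n^t$ restrict the averages of any sequence of controls.

**Lemma 3.3.** *Let $f_n$ be bounded in $L^2(\sigma_n)$, and let $t\in T$ and $s\in L^2(\sigma)$. Suppose that*
$$\limsup_{n\to\infty}\int\varphi\,K_n(f_n\sigma_n)\,d\mu_n^t\le\int\varphi\,s\,m_t\,d\sigma$$
*for all continuous $\varphi\ge0$. Then $(1-U_t)\langle f\rangle-V_t\operatorname{sd}f\le m_ts$ holds $\sigma$-a.e.*

*Proof.* By (6), (12) and (13), the integral on the left equals $\int\varphi f_n(1-w_n^t)\,d\sigma_n+o(1)$. Hence $\langle f(1-w^t)\rangle\le m_ts$, and (9) gives the assertion. □

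## 4. Convergence analysis

We begin with the lower estimate for the cost.

**Lemma 4.1.** *Let $u_n$ be feasible for $(P_n)$ and bounded in $L^2(\sigma_n)$. Suppose that $u_n\sigma_n$ and $u_n^2\sigma_n$ converge weakly\*. Then $u=\langle u_n\rangle$ and $v=\operatorname{sd}u_n$ form a feasible pair for $(P_\infty)$.*

*Proof.* Let $y_n$ be the states and $y=G(u\sigma)$. By Lemma 2.3, $y\le\psi$ a.e., and hence $\sigma$-a.e. Let $\varphi\ge0$ be continuous. Lemmas 2.2 and 3.1 show that $R_n(\varphi\mu_n^t)-G(\varphi m_t\sigma)\to0$ uniformly. Since $\mu_n^t\ll\tau_n$, the inequality $y_n\le\psi$ holds $\mu_n^t$-a.e. Thus
$$\begin{aligned}\int\varphi\,K_n(u_n\sigma_n)\,d\mu_n^t&=\int\varphi y_n\,d\mu_n^t-\int u_nR_n(\varphi\mu_n^t)\,d\sigma_n\\&\le\int\varphi\psi m_t\,d\sigma-\int u\,G(\varphi m_t\sigma)\,d\sigma+o(1)\\&=\int\varphi(\psi-y)m_t\,d\sigma+o(1).\end{aligned}$$
Lemma 3.3 with $s=\psi-y$ gives (3). □

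For $N>2$, states of $L^2$-controls need not be continuous. The following approximation removes this difficulty.

**Lemma 4.2.** *Let $(u,v)$ be feasible for $(P_\infty)$, with $v\ge0$. Then $u$ is a limit in $L^2(\sigma)$ of bounded functions $u'$ such that $(u',v)$ is feasible and $\psi-G(u'\sigma)$ is continuous and strictly positive on $\overline\Omega$.*

*Proof.* Let $s=\psi-G(u\sigma)$. For $\eta>0$, put $u_1=\min(u,1/\eta)-\eta$. Its slack satisfies $s_1\ge s+c_0\eta$. For $M>0$, put $u_2=\max(u_1,-M)$. Its slack $s_2$ is continuous by Lemma 2.2, and it increases $\sigma$-a.e. to $s_1$ as $M\to\infty$.

We claim that $s_2\ge c_0\eta/2$ for large $M$. Define
$$z_M=G(\min(u_1^-,M)\sigma),\qquad z=G(u_1^-\sigma),\qquad h=G(u_1^+\sigma)-\psi+c_0\eta.$$
Then $h$ is continuous, $z\ge h$ a.e., and $z_M\to z$ in $L^2(\Omega)$. Choose $\tau>0$ with $H_\tau h\ge h-c_0\eta/4$. We have $z_M\ge H_\tau z_M$, and $H_\tau z_M$ converges uniformly to $H_\tau z\ge H_\tau h$. Hence $z_M\ge h-c_0\eta/2$ for large $M$, which is the claim.

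Finally, let $u'=0$ on $E=\{u_2>0,\ s_2<s\}$ and $u'=u_2$ elsewhere. Its slack satisfies $s'\ge s_2>0$. Where $u'\le0$, the mixed constraints hold trivially. Where $u'>0$, they hold because $u'\le u$ and $s'\ge s$. Since $\sigma(E)\to0$ as $M\to\infty$, we obtain the assertion by letting first $M\to\infty$ and then $\eta\to0$. □

**Lemma 4.3.** *We have $\limsup_{n\to\infty}\min(P_n)\le\min(P_\infty)$.*

*Proof.* By Lemma 4.2, it suffices to compare with a feasible pair $(u,v)$, $v\ge0$, for which $u$ is bounded and $s=\psi-G(u\sigma)$ is continuous and positive. Fix $p\ge2$ with $\alpha p/(p-1)<N-1$. By Hölder's inequality,

$$\|G(f\sigma)\|_\infty\le C\|f\|_{L^p(\sigma)}. \tag{17}$$

Let $0<\eta<1$. In what follows, the constants $C$ do not depend on $\eta$.

By Lemma 3.2, for $\sigma$-almost every $x$ there are rational numbers $b\ge0$ and $c_t\ge0$, with only finitely many $c_t\ne0$, such that at the point $x$

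$$\Big|\sum_tc_tU_t-b-u\Big|<\eta,\qquad\sum_tc_tV_t<v+\eta,\qquad\sum_tc_t\,t<s+\eta. \tag{18}$$

There are countably many such coefficient vectors. Hence we find finitely many disjoint compact sets $E_i$, and vectors $(b^i,c^i)$ satisfying (18) on $E_i$, such that the $L^p(\sigma)$-norm of $u$ outside $\bigcup E_i$ is less than $\eta$.

Choose continuous functions $0\le\chi_i\le1$ with disjoint supports and $\chi_i=1$ on $E_i$. We take the support of $\chi_i$ inside the relatively open set $\{\sum_tc_t^it<s+\eta\}$. Put
$$f_n=\sum_i\chi_i\Big(\sum_tc_t^iw_n^t-b^i\Big),\qquad f=\sum_i\chi_i\Big(\sum_tc_t^iU_t-b^i\Big).$$
Then $f_n\sigma_n$ is diffuse and converges to $f\sigma$. Weak\* limits of $f_n^2\sigma_n$ have no singular part, by Lemma 3.1. By (9), their densities are at most $f^2+(\sum_{i,t}\chi_ic_t^iV_t)^2$. If the sets $\operatorname{supp}\chi_i\setminus E_i$ have sufficiently small $\sigma$-measure, it follows that

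$$\|f-u\|_{L^p(\sigma)}\le C\eta,\qquad\limsup_{n\to\infty}\int f_n^2\,d\sigma_n\le\int(u^2+v^2)\,d\sigma+C\eta. \tag{19}$$

We now correct the error caused by the cut-off functions. With $\omega_n=\max_i\omega_{\chi_i}(\delta_n)\to0$, set
$$g_n=f_n-\omega_n\sum_{i,t}c_t^i|w_n^t|.$$
By (6) and (11), almost everywhere in $\Omega_n$,
$$K_n(g_n\sigma_n)\le\sum_{i,t}\chi_ic_t^i\,K_n(w_n^t\sigma_n)\le s+\eta.$$
Lemma 2.2, (17) and (19) give $R_n(g_n\sigma_n)\le G(u\sigma)+C\eta$ for large $n$. Adding both estimates, we get $G_n(g_n\sigma_n)\le\psi+C_1\eta$, with $C_1$ independent of $\eta$.

Therefore $u_n=g_n-C_1\eta/c_0$ is feasible for $(P_n)$. By (19) and Lemma 2.3, the upper limit of its cost exceeds the cost of $(u,v)$ by at most $C\eta$. Letting $\eta\to0$ completes the proof. □

The main result follows from these lemmas.

**Theorem 4.1.** *Let Assumption 2.1 be satisfied. Then there are a subsequence and measurable functions $0\le\lambda_t\le\Lambda$ and $\vartheta_t\ge0$, $t\in T$, such that for all data $y_d,\psi,\kappa$*
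$$\min(P_n)\to\min(P_\infty),\qquad\bar y_n\to\bar y\ \text{ in }L^2(\Omega),$$
$$\bar u_n\sigma_n\rightharpoonup\bar u\sigma,\qquad\bar u_n^2\sigma_n\rightharpoonup(\bar u^2+\bar v^2)\sigma.$$

*Proof.* Take the subsequence of Lemma 3.1 and the coefficients (15). Consider any further subsequence along which $\bar u_n\sigma_n\rightharpoonup u\sigma$ and $\bar u_n^2\sigma_n\rightharpoonup\rho$. With $v=\operatorname{sd}\bar u_n$, we have $\rho\ge(u^2+v^2)\sigma$, and $(u,v)$ is feasible by Lemma 4.1. Lemmas 2.3 and 4.3 yield
$$\min(P_\infty)\le\frac12\|G(u\sigma)-y_d\|^2_{L^2(\Omega)}+\frac\kappa2\rho(\overline\Omega)=\lim_{n\to\infty}\min(P_n)\le\min(P_\infty).$$
Hence $(u,v)=(\bar u,\bar v)$ and $\rho=(\bar u^2+\bar v^2)\sigma$. These limits do not depend on the further subsequence. □

## 5. Characterization of the Lavrentiev limit

For $0\le\lambda\in L^\infty(\sigma)$, we consider the problem

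$$\begin{cases}\text{minimize }\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\kappa2\|u\|^2_{L^2(\sigma)},\quad y=G(u\sigma),\\ \text{subject to }\ y\le\psi\ \text{ a.e. in }\Omega,\quad\lambda u+y\le\psi\ \ \sigma\text{-a.e.}\end{cases}\tag{$L_\lambda$}$$

The choice $\lambda=0$ gives the problem with the pure state constraint alone. The next two lemmas refer to any subsequence as in Lemma 3.1.

**Lemma 5.1.** *Let $0\le e_n\le C$ and $\langle e_n\rangle=1$. Suppose that $\langle K_n(e_n\sigma_n)\rangle=\lambda$ and $\operatorname{sd}K_n(e_n\sigma_n)=0$. Then every feasible pair of $(P_\infty)$ satisfies $\lambda u+y\le\psi$ $\sigma$-a.e.*

*Proof.* By (9), (10) and (11),
$$\lambda U_t=\langle w_n^tK_n(e_n\sigma_n)\rangle=\langle e_nK_n(w_n^t\sigma_n)\rangle\le t.$$
Hence $\mathcal D\subset\mathcal D_0\subset\{\lambda u\le1\}$. A feasible pair satisfies $(u,v^+)\in(\psi-y+\eta)\mathcal D$ for every $\eta>0$, which proves the claim. □

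**Lemma 5.2.** *For all $t\in T$, we have $(1-\sqrt{W_t})^2\le\langle\pi\rangle\,m_t$ $\sigma$-a.e.*

*Proof.* Let $B$ be a ball of radius $r$ with $\sigma(\partial B)=0$. Put $z_n=G_n(\mu_n^t|_B)\in H^1(\Omega_n)$ and $\hat z_n=\min(z_n,1)$. Then
$$a_n(\hat z_n,\hat z_n)\le a_n(z_n,\hat z_n)\le\mu_n^t(B).$$
The Cauchy–Schwarz inequality for $a_n$ and (7) give
$$\int_B\hat z_n\,d\sigma_n=a_n\big(G_n(\sigma_n|_B),\hat z_n\big)\le\Big(\int_B(K_n\sigma_n+Cr^\beta)\,d\sigma_n\Big)^{1/2}\mu_n^t(B)^{1/2}.$$
At points of $B$ whose distance from $\partial B$ exceeds $\delta_n$, we have $z_n\ge K_n\mu_n^t$, and so $\hat z_n\ge1-|\tilde w_n^t|$. Elsewhere $\hat z_n\ge0$. Passing to the limit, we find
$$\int_B(1-\sqrt{W_t})\,d\sigma\le\Big(\int_B(\langle\pi\rangle+Cr^\beta)\,d\sigma\Big)^{1/2}\Big(\int_Bm_t\,d\sigma\Big)^{1/2}.$$
We divide by $\sigma(B)$ and apply the Lebesgue–Besicovitch differentiation theorem. □

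It turns out that the state of the single control $u\equiv1$ decides whether the limit has the form $(L_\lambda)$.

**Theorem 5.1.** *Let Assumption 2.1 be satisfied, let $0\le\lambda\in L^\infty(\sigma)$, and let $\pi_n$ be defined by (8). The following statements are equivalent:*

(i) *$\min(P_n)\to\min(L_\lambda)$ for all data $y_d,\psi,\kappa$.*

(ii) *$\pi_n\sigma_n\rightharpoonup\lambda\sigma$ and $\pi_n^2\sigma_n\rightharpoonup\lambda^2\sigma$.*

*In this case, the whole sequence of solutions converges to the solution of $(L_\lambda)$ in the sense of Theorem 4.1, with $\bar v=0$.*

*Proof.* Every subsequence contains one to which Lemma 3.1 and Theorem 4.1 apply, so it suffices to argue along such a subsequence. We may replace $\pi_n$ by $K_n\sigma_n\in[0,\Lambda]$.

(ii) ⇒ (i). By Lemma 5.1 with $e_n=1$, the constraints (3) imply those of $(L_\lambda)$. It remains to show that $\lambda_t\le\lambda$ for all $t$. Indeed, $(u,0)$ is then feasible for $(P_\infty)$ whenever $u$ is feasible for $(L_\lambda)$, so the two problems are equivalent and Theorem 4.1 applies.

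Fix $s\in T$ and let $f_n=\mathbf 1_{\{\pi_n\le s\}}$. For a ball $B$ of radius $2\delta_n$, put $\rho=f_n\sigma_n|_B$ and $z=G_n\rho$. By (7),
$$z\le s_n:=s+C\delta_n^\beta\qquad\rho\text{-a.e.}$$
Testing the equation for $z$ with $(z-s_n)^+$ shows that $z\le s_n$ holds $\tau_n$-a.e. On the concentric ball of radius $\delta_n$, we have $K_n(f_n\sigma_n)\le z$. Thus $K_n(f_n\sigma_n)\le s_n$ $\tau_n$-a.e., and Lemma 3.3 gives
$$(1-U_t)\langle f\rangle-V_t\operatorname{sd}f\le m_ts.$$
By (ii) and (9), $s\langle1-f\rangle\le\langle(1-f)\pi\rangle=\lambda\langle1-f\rangle$. On $\{\lambda<s\}$, this forces $\langle f\rangle=\langle f^2\rangle=1$, and hence $\lambda_t\le s$. As $s\in T$ was arbitrary, $\lambda_t\le\lambda$.

(i) ⇒ (ii). We first recover $\mathcal D$ from the optimal values. The operator $S:L^2(\sigma)\to L^2(\Omega)$, $Su=G(u\sigma)$, is injective. Therefore $S^*$ has dense range. Define
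$$F(u)=\tfrac12\|Su\|^2_{L^2(\Omega)}+\tfrac\kappa2\inf\Big\{\int(u^2+v^2)\,d\sigma:\ (u,v)\text{ satisfies (3)}\Big\}.$$
This functional is proper, convex and lower semicontinuous, and $F(u)\ge\frac\kappa2\|u\|^2_{L^2(\sigma)}$. Hence $F^*$ is continuous. Since
$$\min(P_\infty)=\tfrac12\|y_d\|^2_{L^2(\Omega)}-F^*(S^*y_d),$$
the optimal values determine $F$. By (i), $F$ coincides with the corresponding functional of $(L_\lambda)$, for every $\psi$.

Take $u=c\mathbf 1_E$, with $c$ rational and $E$ a Borel set, and take $\psi=1+Su$. Varying $E$, we find that $(c,0)\in\mathcal D$ a.e. on $\{\lambda c\le1\}$. We also find that $\mathcal D$ contains no point $(c,v)$ a.e. on $\{\lambda c>1\}$. Since $\mathcal D$ is closed and stable under decreasing $u$ and increasing $v$,
$$\mathcal D=\{(u,v):\ v\ge0,\ \lambda u\le1\}\qquad\sigma\text{-a.e.}$$

Lemma 3.3, applied to $f_n=w_n^t$, $s=t$ and every index in $T$, shows that $Z_t\in\mathcal D$. By (16), $Z_t$ is the projection of $(1/t,0)$ onto $\mathcal D$. Consequently $V_t=0$ and $U_t=\min(1,t/\lambda)$.

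Where $t<\lambda$, (14) gives $m_t=(1-t/\lambda)/\lambda$, and Lemma 5.2 yields $\langle\pi\rangle\ge\lambda-t$. Letting $t\to0$, we get $\langle\pi\rangle\ge\lambda$.

On the other hand, (11) implies $\pi_n\le t+K_n((1-w_n^t)\sigma_n)$ $\sigma_n$-a.e. We multiply by $\pi_n\in[0,\Lambda]$ and use $w_n^t\le1$ and (10). This gives
$$\langle\pi^2\rangle\le t\langle\pi\rangle+\Lambda^2(1-U_t).$$
The last term vanishes where $t>\lambda$. Hence $\langle\pi\rangle^2\le\langle\pi^2\rangle\le\lambda\langle\pi\rangle$. Together with $\langle\pi\rangle\ge\lambda$, this shows that $\langle\pi\rangle=\lambda$ and $\langle\pi^2\rangle=\lambda^2$. As $\pi_n$ is bounded, the limits have no singular parts, and (ii) follows. □

The case $\lambda=0$ gives an exact stability criterion. With $\sigma=dS|_\Gamma$, it applies to the problem of [24].

**Corollary 5.1.** *Let Assumption 2.1 be satisfied with $\Omega_n=\Omega$. Then $\min(P_n)\to\min(L_0)$ for all data if and only if $\sigma_n\to\sigma$ strongly in $H^1(\Omega)^*$.*

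*Proof.* Since $0\le K_n\sigma_n\le\Lambda$, condition (ii) with $\lambda=0$ means $\int\pi_n\,d\sigma_n\to0$. This is the convergence $\int G\sigma_n\,d\sigma_n\to\int G\sigma\,d\sigma$ of the squared dual energy norms. By (A2) and (A3), $\sigma_n\to\sigma$ weakly in $H^1(\Omega)^*$. Convergence of the norms is therefore equivalent to strong convergence. □

## 6. Boundary control on small holes

**Assumption 6.1.** Let $N\ge3$ and let $\Gamma$ be of class $\mathcal C^{1,1}$. Let $O\subset\mathbb R^N$ be a bounded $\mathcal C^3$-domain with connected exterior. Let $\varepsilon_n\to0$ and $r_n^{N-2}=\gamma\varepsilon_n^N$ with a constant $\gamma>0$. The domain $\Omega_n$ is obtained by removing the sets $x_j+r_n\overline O$ for all $x_j\in\varepsilon_n\mathbb Z^N$ whose cell $x_j+\varepsilon_n(-\frac12,\frac12)^N$ lies in $\Omega$.

Let $\Sigma_n$ be the union of the boundaries of the holes, and put
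$$\sigma_n=d_n\,dS|_{\Sigma_n},\qquad d_n=\frac{\varepsilon_n^N}{r_n^{N-1}|\partial O|}=\frac1{\gamma r_n|\partial O|}.$$
Then $\sigma_n\rightharpoonup\sigma=dx|_\Omega$, and $(P_n)$ is a boundary control problem for
$$-\Delta y=0\ \text{ in }\Omega_n,\qquad\partial_\nu y+y=0\ \text{ on }\Gamma,\qquad\partial_\nu y=d_nu\ \text{ on }\Sigma_n.$$

**Lemma 6.1.** *Assumption 6.1 implies Assumption 2.1, for large $n$, with $\alpha=N-2$.*

*Proof.* Condition (A2) is clear. Extending across each hole by a rescaled fixed operator, as in [9], we obtain extensions $\tilde\varphi$ with $\|\tilde\varphi\|^2_{H^1(\Omega)}\le Ca_n(\varphi,\varphi)$. Thus the Sobolev inequality holds for $a_n$ uniformly in $n$.

Call $z$ a solution in a ball $B$ if $a_n(z,\varphi)=0$ for all $\varphi$ supported in $B$. Moser's iteration gives, for solutions in $B_{2\varrho}$,

$$\sup_{B_\varrho\cap\Omega_n}|z|\le C\varrho^{-N}\int_{B_{2\varrho}\cap\Omega_n}|z|\,dx. \tag{20}$$

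Truncation gives a uniform bound for $G_n(\cdot,\xi)$ in weak $L^{N/(N-2)}$. Together with (20), this yields $G_n\le C|x-\xi|^{2-N}$, cf. [13].

Each of the boundedly many holes in the cells next to $x$ contributes at most $Cd_nr_n\le C$ to $G_n\sigma_n(x)$. The others contribute at most $C\int_\Omega|x-\xi|^{2-N}d\xi$. This proves (A3). It also shows that $G_n(dS|_{\Sigma_n})\le\Lambda/d_n\to0$.

Next, let $z_n$ be uniformly bounded solutions in a fixed ball $B_{4\varrho}$. By Caccioppoli's inequality, a subsequence of their extensions converges weakly in $H^1$ and strongly in $L^2$ on $B_{3\varrho}\cap\Omega$. Since the volume of the holes tends to zero, the limit $z$ is harmonic and satisfies the Robin condition on $\Gamma$. In particular, $\nabla z$ is bounded in $B_{2\varrho}\cap\Omega$. The function
$$z_n-z+G_n\big(\partial_\nu z\,dS|_{\Sigma_n\cap B_{2\varrho}}\big)$$
is a solution in $B_{2\varrho}$, and its last term tends to zero uniformly. By (20), $z_n-z\to0$ uniformly on $B_\varrho\cap\overline\Omega_n$.

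Finally, let $x_n\to x$ and $\xi_n\to\xi\ne x$, with $x_n,\xi_n\in\overline\Omega_n$. By the preceding step, a subsequence of $G_n(\cdot,\xi_n)$ converges uniformly near $x$ to some $z$. Let $\varphi\in\mathcal C_c^\infty(\Omega)$ be supported near $x$. The functions $G_n(\varphi\,dx)$ converge to $G(\varphi\,dx)$ in $L^2(\Omega)$, and hence uniformly near $\xi$, by the same step. Symmetry gives $\int z\varphi\,dx=\int G(\cdot,\xi)\varphi\,dx$. So $z=G(\cdot,\xi)$ near $x$, and $G_n(x_n,\xi_n)\to G(x,\xi)$. This proves (A1). □

We denote by $\operatorname{cap}O$ the Dirichlet integral of the capacitary potential of $O$. For the unit ball, it equals $(N-2)|\mathbb S^{N-1}|$.

**Theorem 6.1.** *Let Assumption 6.1 be satisfied and put*
$$\lambda_*=\frac1{\gamma\operatorname{cap}O}.$$

(a) *For every limit problem $(P_\infty)$ constructed in Theorem 4.1, all feasible pairs satisfy $\lambda_*u+y\le\psi$ a.e. in $\Omega$.*

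(b) *If $O$ is a ball, the whole sequence $(P_n)$ converges to $(L_{\lambda_*})$ in the sense of Theorem 5.1.*

(c) *If $O$ is not a ball, there is no subsequence and no $0\le\lambda\in L^\infty(\Omega)$ such that $\min(P_n)\to\min(L_\lambda)$ for all data. In particular, the virtual control in $(P_\infty)$ cannot be omitted.*

*Proof.* Let $0\le e\in\mathcal C^1(\partial O)$ have mean value one, and put $e_n(x)=e((x-x_j)/r_n)$ on the $j$-th hole. Let $Y$ be harmonic outside $\overline O$ and vanish at infinity, with $\partial_\nu Y=e/|\partial O|$, where $\nu$ points into $O$. Choose $\chi\in\mathcal C_c^\infty((-\frac12,\frac12)^N)$ equal to one near the origin, and define
$$z_n(x)=\frac1\gamma\sum_jY\Big(\frac{x-x_j}{r_n}\Big)\chi\Big(\frac{x-x_j}{\varepsilon_n}\Big).$$
Then $\partial_\nu z_n=d_ne_n$ on $\Sigma_n$ for large $n$.

Since $Y=O(|x|^{2-N})$ and $\nabla Y=O(|x|^{1-N})$, the functions $g_n=\Delta z_n$, extended by zero, are uniformly bounded. By the divergence theorem, their integral over each cell is $\varepsilon_n^N$. Hence $g_n\to1$ weakly in $L^2(\Omega)$ and strongly in $H^1(\Omega)^*$. For $\varphi\in H^1(\Omega_n)$,
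$$a_n\big(G_n(e_n\sigma_n)-G\sigma-z_n,\varphi\big)=\int_\Omega(g_n-1)\tilde\varphi\,dx+\int_{\Omega\setminus\Omega_n}\nabla G\sigma\cdot\nabla\tilde\varphi\,dx.$$
The right-hand side is $o(1)\,a_n(\varphi,\varphi)^{1/2}$. By (5) and Lemma 2.2, $\|K_n(e_n\sigma_n)-z_n\|_{L^2(\sigma_n)}\to0$. Consequently,

$$\big\langle (K_n(e_n\sigma_n))^k\big\rangle=\frac1{\gamma^k|\partial O|}\int_{\partial O}Y^k\,dS,\qquad k=1,2. \tag{21}$$

If $e$ is the normalized equilibrium density, then $Y=1/\operatorname{cap}O$ on $\partial O$. Lemma 5.1 gives (a). For a ball, this density is $e=1$, and Theorem 5.1 gives (b).

To prove (c), take $e=1$. If $(L_\lambda)$ is the limit of a subsequence, then Theorem 5.1 and (21) show that $Y$ is constant on $\partial O$. This constant equals the Dirichlet integral of $Y$, so it is positive. We use the following theorem of Reichel [21]: a bounded $\mathcal C^3$-domain with connected exterior is a ball if its capacitary potential has constant normal derivative on the boundary. Hence $O$ is a ball. □

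## 7. Discussion on Lagrange multipliers

Let $\operatorname{val}_n(\psi)$ and $\operatorname{val}_\infty(\psi)$ be the optimal values of $(P_n)$ and $(P_\infty)$ as functions of $\psi\in\mathcal C(\overline\Omega)$. They are finite, convex and non-increasing, and hence continuous. As usual in convex duality, we call $\mu\in\mathcal C(\overline\Omega)^*$ a *Lagrange multiplier* if

$$\operatorname{val}(\psi+h)\ge\operatorname{val}(\psi)-\int h\,d\mu\qquad\forall h\in\mathcal C(\overline\Omega). \tag{22}$$

Such measures exist in every dimension and are non-negative. For optimality systems with discontinuous states, we refer to Schiela [22].

In [24], $L^2$-multipliers of regularized problems accumulate at measures. The next result shows that the reverse also occurs.

**Theorem 7.1.** *Let $\bar\mu_n$ be Lagrange multipliers of $(P_n)$.*

(a) *Under Assumption 2.1, and along the subsequence of Theorem 4.1, the $\bar\mu_n$ are bounded. Every weak\* cluster point is a Lagrange multiplier of $(P_\infty)$.*

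(b) *Let Assumption 6.1 hold with $O$ a ball. Let $\psi\in\mathcal C^2(\overline\Omega)$ satisfy $-\Delta\psi\ge0$ in $\Omega$ and $\partial_\nu\psi+\psi>0$ on $\Gamma$; positive constants are admitted. Then the limit problem is the Lavrentiev regularized problem*

$$\begin{cases}\text{minimize }\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\kappa2\|u\|^2_{L^2(\Omega)}\\ \text{subject to }\ -\Delta y=u\ \text{ in }\Omega,\quad\partial_\nu y+y=0\ \text{ on }\Gamma,\quad\lambda_*u+y\le\psi\ \text{ a.e. in }\Omega,\end{cases}\tag{23}$$

*and the whole sequence $\bar\mu_n$ converges weakly\* to the multiplier $\mu_*\in L^2(\Omega)$ of (23).*

*Proof.* (a) Taking $h=-1$ in (22) gives $\bar\mu_n(\overline\Omega)\le\operatorname{val}_n(\psi-1)-\operatorname{val}_n(\psi)$. By Theorem 4.1, the right-hand side is bounded, and we may pass to the limit in (22).

(b) By Theorem 6.1, the limit problem is $(L_{\lambda_*})$. The map $u\mapsto z=\lambda_*u+y$ is an isomorphism of $L^2(\Omega)$. We have $y=Qz$, where $Q=(I-\lambda_*\Delta)^{-1}$ is taken with the homogeneous Robin condition. The operator $Q$ is positive and contracts the supremum norm.

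The function $\zeta=\psi-Q\psi\in\mathcal C^1(\overline\Omega)$ satisfies $\zeta-\lambda_*\Delta\zeta\ge0$ in $\Omega$ and $\partial_\nu\zeta+\zeta>0$ on $\Gamma$. By the strong maximum principle, $\zeta\ge c>0$ on $\overline\Omega$. If $\|h\|_\infty\le c/2$ and $z\le\psi+h$, then
$$y\le Q\psi+c/2\le\psi+h.$$
Thus the pure constraint in $(L_{\lambda_*})$ is redundant for all bounds near $\psi$, and the limit problem is (23).

Write the cost as a quadratic functional $j(z)$ on $L^2(\Omega)$, and let $\bar z$ be the solution. The multiplier of (23) is $\mu_*=-j'(\bar z)\in L^2(\Omega)$. For small $h$,
$$\operatorname{val}_\infty(\psi+h)\le j(\bar z+h)\le\operatorname{val}_\infty(\psi)-\int_\Omega h\mu_*\,dx+C\|h\|_\infty^2.$$
Comparison with (22) shows that $\mu_*\,dx$ is the only Lagrange multiplier of the limit problem. Applying (a) to every subsequence completes the proof. □

**Remark 7.1.** Theorem 4.1 gives a form that every limit has. We do not determine which families $(\lambda_t,\vartheta_t)$ actually occur. Lemmas 4.2 and 4.3 restore feasibility by lowering the control, so two-sided state constraints and additional control bounds are not covered.
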